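# LEARNING PIECEWISE-SMOOTH IMAGES WITH BACKTRACKING: A SAFEGUARD, MINIMAX RATES, AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent (GD) on a difference-of-squares factorization of local differences can estimate a piecewise-smooth coefficient image without a variation penalty. The existing guarantee is an $n^{-1/2}$ prediction rate for a very small step computed from the variation, noise level, and design scale. A rate for the backtracking steps used in practice was left open. We show that the practical rule can fail: on a Gaussian design where the existing bound tends to zero, every iterate has constant risk. One additional acceptance test, a floor on the product of the two factors, removes the failure. The resulting line search needs none of the three scales and satisfies a localized bound that sharpens the earlier one under the same assumptions. For $(k+1)$-st differences on a $d$-dimensional grid with isotropic predictors, its rate is minimax up to constants in the noise-dominated regime whenever $d\ne2(k+1)$. It is polynomially faster than $n^{-1/2}$ when $d<2(k+1)$.

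## 1 INTRODUCTION

In scalar-on-image regression there are usually more voxels than observations, so estimation has to use spatial structure. A common model asks that the coefficient image have local differences of small $\ell_1$ norm (Wang & Zhu, 2017). Anonymous (2027) proposed to exploit this without a penalty, by writing the differences as $u^2-v^2$ and stopping GD early. Theorem 2 of that paper gives an $n^{-1/2}$ prediction rate. It requires a conservative constant step, while the implemented method uses Armijo backtracking from a much larger, data-driven step. The paper lists a rate for this line search as an open direction.

Earlier analyses fall into two groups. The first proves risk bounds for steps calibrated to the problem. Vaškevičius et al. (2019) and Zhao et al. (2022) treat factorized GD under restricted isometry, and Vaškevičius et al. (2020) and Paik et al. (2025) treat mirror descent. Wegel et al. (2025) obtain localized bounds for the in-sample risk of the best mirror-descent iterate, using potentials whose square root is convex. The second group studies large or adaptive steps at convergence. Even et al. (2023) identify the *gain*, which measures the decay of the factor products, and explain how it distorts the implicit $\ell_1$ bias. Sanyal et al. (2026) refine this description and modify the update to redistribute the gain. Malitsky & Posch (2025) analyze Polyak steps for entropic mirror descent on consistent linear systems, leaving factorized GD itself and noisy systems open. These results leave a question: *does factorized GD remain statistically accurate when a line search chooses its steps?*

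For the line search as implemented, the answer is no. We construct a Gaussian regression problem in which the loss decreases monotonically and every iterate is inconsistent (Theorem 3). The answer becomes yes once the line search also rejects steps that exceed a budget for the gain (Theorem 1). The objective, the update, the step cap, and the Armijo constant are unchanged.

Theorem 1 also improves the earlier rate and iteration count. It removes the logarithmic cost of initialization and localizes the noise term, which gives the minimax rates in Corollary 2. On the $q\times q\times q$ example of Anonymous (2027), the risk bound falls from $q^{-1/2}(\log q)^{3/2}$ to the optimal $q^{-1/2}(\log q)^{1/2}$. The iteration bound falls from $q^6$ to $q^{7/2}(\log q)^{1/2}$. Appendix A contains the geometric estimates, and Appendix B proves the two theorems.

## 2 Problem Setup and Local Differences

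We use the model of Anonymous (2027). Products and powers of vectors are coordinatewise. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

The data satisfy $y=Xb^\star+\varepsilon\in\mathbb R^n$. The rows $x_i$ of $X$ and the vector $b^\star\in\mathbb R^p$ are vectorized images on a $d$-dimensional grid. Fix $k\ge0$, with every side of the grid at least $k+2$. Let $D\in\mathbb R^{m\times p}$ stack the unscaled $(k+1)$-st forward differences along all axes, without wrapping at the boundary. Its kernel has dimension $r=(k+1)^d$ and an orthonormal basis matrix $Q$. We write $w^\star=Db^\star$ and assume $\|w^\star\|_1\le V$ for some $V>0$.

## 3 Gradient Descent with Safeguarded Backtracking

**Profiled loss.** Put $\Pi=I-(XQ)(XQ)^\dagger$, $A=\Pi XD^\dagger/\sqrt n$, $\tilde y=\Pi y/\sqrt n$, and $P=I-DD^\dagger$. With $\gamma=\|A\|_{\rm op}^2$, the loss and the reconstructed image are

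$$\mathcal L(w)=\tfrac12\|Aw-\tilde y\|_2^2+\tfrac\gamma2\|Pw\|_2^2,\qquad b(w)=D^\dagger w+Q(XQ)^\dagger(y-XD^\dagger w).\tag{1}$$

The Hessian of $\mathcal L$ is $H=A^\top A+\gamma P$. Let $\beta=\max_jH_{jj}$. Since $AP=0$, we have $\beta\le\gamma$.

**The practical rule.** Start from $u_0=v_0=\alpha\mathbf 1$, and set $w_t=u_t^2-v_t^2$ and $g_t=\nabla\mathcal L(w_t)$. GD on the factors reads

$$u_{t+1}=u_t(1+\xi_t),\qquad v_{t+1}=v_t(1-\xi_t),\qquad \xi_t=-2\eta_tg_t.\tag{2}$$

With $c_A=10^{-4}$, a step is acceptable if

$$\|\xi_t\|_\infty<1,\qquad \mathcal L(w_{t+1})\le\mathcal L(w_t)-4c_A\eta_t\sum_j(u_{t,j}^2+v_{t,j}^2)g_{t,j}^2.\tag{3}$$

The first trial step is the cap $\bar\eta=0.05/\|g_0\|_\infty$. Later iterations begin with $\min\{1.02\eta_{t-1},\bar\eta\}$, and a rejected trial is halved. This is the rule in Appendix A.5 of Anonymous (2027), taken in exact arithmetic and without its floating-point tolerances and trial limit. If $g_0=0$, we set $\bar\eta=\infty$ and return $b(0)$.

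**The safeguard.** By (2), each step multiplies $u_tv_t$ by $1-\xi_t^2$. The largest coordinate of the gain,

$$\Delta_t=\max_j\log\frac{\alpha^2}{u_{t,j}v_{t,j}},$$

is therefore nondecreasing. Given $B>0$ and an iteration budget $T_{\max}$, we add the test

$$\Delta_{t+1}\le B\Big(1+\frac{t+1}{T_{\max}}\Big).\tag{4}$$

It costs $O(m)$ operations per trial. We measure progress by the cumulative step $S_T=\sum_{t<T}\eta_t$.

> **Algorithm 1** Safeguarded GD
>
> **Require:** training and validation data, $\alpha$, $B$, $T_{\max}$
>
> 1. Save the background-only fit $b(0)$.
> 2. For $t=0,\dots,T_{\max}-1$, backtrack until (3) and (4) hold, then update by (2).
> 3. For each $i\ge0$, save the first iterate with $S_t\ge2^i\bar\eta$, if there is one.
> 4. Return the saved candidate with the smallest validation error.

At most $2+\log_2T_{\max}$ candidates are saved. With $B=3\log(1/\alpha)$, test (4) is inactive while all factor products exceed $\alpha^5$. Anonymous (2027, Appendix A.3) reports a smallest factor of $2.31\times10^{-29}$ over the checkpoints of 300 runs with $\alpha=10^{-12}$. The safeguard would not have changed those runs up to their last checkpoints.

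## 4 Theoretical Guarantees

We first bound the risk and the iteration count, then derive rates on regular grids, and finally show what happens without the safeguard. The prediction risk is $\mathcal R(b)=\|\Sigma^{1/2}(b-b^\star)\|_2^2$. The assumptions are those of Anonymous (2027).

**Assumption 1 (Noise).** There is a constant $\sigma\ge0$ such that $\mathbb E[e^{\langle t,\varepsilon\rangle}\mid X]\le e^{\sigma^2\|t\|_2^2/2}$ for all $t\in\mathbb R^n$.

**Assumption 2 (Design).** The $x_i$ are i.i.d. and centered, with covariance $\Sigma\succ0$. For some $\omega\ge1$ and all $h\in\mathbb R^p$, $\mathbb Ee^{\langle x_i,h\rangle}\le e^{\omega^2h^\top\Sigma h/2}$.

Let $\ell=\max_j\|\Sigma^{1/2}D^\dagger e_j\|_2$ and $W_\alpha=V\{2+\log_+(V/\alpha^2)\}+2m\alpha^2$. For $n\ge C\omega^4\{r+\log(20m/\delta)\}$ and a step computed from $V,\sigma,\ell$, Theorem 2 of Anonymous (2027) bounds the risk by a constant times

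$$\sigma\ell W_\alpha\sqrt{\frac{\log(20m/\delta)}n}+\frac{\omega^4\ell^2W_\alpha^2\log(2m)}n+\frac{\sigma^2\{r+\log(20/\delta)\}}n.\tag{5}$$

### 4.1 A localized rate for backtracking steps

We replace both $\ell$ and $W_\alpha$. Let $G$ be a standard Gaussian vector and $J\ge r$ an integer. Call $\ell(J)>0$ a *local scale of level $J$* if there are

- a subspace $U\supseteq\ker D$ of dimension at most $J$,
- vectors $c_j\in D^\dagger e_j+U$, for $j\le m$, and
- a partition of $\{1,\dots,m\}$ into at most $J$ blocks,

such that every block $I$ satisfies

$$\mathbb E\max_{j\in I}|\langle G,\Sigma^{1/2}c_j\rangle|\le\ell(J).\tag{6}$$

Taking $U=\ker D$ and blocks of nearly equal size shows that $\ell\sqrt{2\log(2\lceil m/J\rceil)}$ is always a local scale. These objects enter only the analysis. Define also

$$L_\alpha=1+\log_+\frac V{2m\alpha^2},\qquad W=\frac{W_\alpha+4BV}{L_\alpha}\ \ge V.$$

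**Theorem 1 (Prediction rate under backtracking).** *Suppose Assumptions 1–2 hold. Let $\alpha,B>0$ and $0<\delta<1/4$. Let $\ell(J)$ be a local scale, and suppose $n\ge C\omega^4\{J+\log(2m/\delta)\}$. Put*

$$R_J=\frac{\sigma^2\{J+\log(1/\delta)\}}n+\frac{W^2\ell(J)^2}J,\qquad S_\star=\frac{cL_\alpha W}{R_J}.\tag{7}$$

*With probability at least $1-\delta$, $XQ$ has rank $r$ and the following hold.*

*(a) For every sequence of steps $0<\eta_t\le\bar\eta$ satisfying (3), every iterate with $\Delta_T\le2B$ and $S_\star\le S_T\le4S_\star$ has $\mathcal R(b(w_T))\le CR_J$.*

*(b) If $\bar\eta>S_\star$, then $\mathcal R(b(0))\le CR_J$.*

*(c) Algorithm 1 saves a candidate with risk at most $CR_J$ whenever*

$$T_{\max}\ge CL_\alpha\Big(1+\frac{L_\alpha}B\Big)\Big(1+\frac{\beta W^2}{R_J}\Big).\tag{8}$$

Dividing by $\lambda_{\min}(\Sigma)$ bounds the squared coefficient error. Part (a) also covers the unmodified practical rule on any run whose observed gain is at most $2B$.

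**Comparison with (5).** Use the local scale $\ell\sqrt{2\log(2m)}$ and

$$J=\max\Big\{r,\ \min\Big(\lfloor cn/\omega^4\rfloor,\ \big\lceil W\ell\sqrt{n\log(2m)}/\sigma\big\rceil\Big)\Big\}.$$

Under the earlier sample-size condition, $R_J$ is then at most a constant times (5) with $W$ in place of $W_\alpha$. For $B=1$ and any $\alpha$, we have $W\le3W_\alpha$, so Algorithm 1 attains (5). Now take the *default parameters*

$$\alpha\le\frac{\min\{V,1/V\}}{2m},\qquad B=3\log(1/\alpha).\tag{9}$$

Then $1+\log(1/\alpha)\le L_\alpha\le2B$ and $W_\alpha\le3V\{1+\log(1/\alpha)\}$, so $W\le15V$. The risk bound no longer depends on $\alpha$, whereas (5) diverges as $\alpha\downarrow0$. The budget (8) becomes $C\log(1/\alpha)(1+\beta V^2/R_J)$. It therefore suffices to take $\alpha$ small enough and $T_{\max}$ large enough, and one run adapts to the best $J$.

**Validation.** Suppose $s_0$ candidates are compared on $n_v\ge C\omega^4\log(4s_0/\delta)$ independent observations from the same model. By Theorem 3 of Anonymous (2027), with probability at least $1-\delta$ the selected risk is at most $9/4$ times the smallest candidate risk, plus $32\sigma^2\log(4s_0/\delta)/n_v$. Our candidates depend only on training data, so this applies with $s_0\le2+\log_2T_{\max}$.

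### 4.2 Minimax rates on regular grids

Let all sides of the grid equal $q$, so that $p=q^d$. Put $s=(k+1)/d$ and

$$a_J=\frac{V^2}{pJ}\times\begin{cases}(p/J)^{2s-1},&s>1/2,\\ \log^2(ep/J),&s=1/2,\\ \log(ep/J),&s<1/2.\end{cases}$$

**Corollary 2 (Upper and lower bounds).** *The constants here depend only on $k$ and $d$.*

*(a) Suppose $\Sigma\preceq I_p/p$, $C\le J\le p$, and (9) holds. Then Theorem 1 applies with*

$$R_J\asymp\frac{\sigma^2\{J+\log(1/\delta)\}}n+a_J.$$

*(b) Suppose $x_i\sim N(0,I_p/p)$, the noise is independent $N(0,\sigma^2)$, and $s\ne1/2$. Let $C\le J\le cp$, and also $J\ge C\log p$ if $s<1/2$. Every estimator $\hat b$ satisfies*

$$\sup_{\|Db^\star\|_1\le V}\mathbb P\Big\{\mathcal R(\hat b)\ge c\min\big(\sigma^2J/n,\ a_J\big)\Big\}\ge\frac12.$$

At fixed confidence, the two bounds match up to constants whenever $\sigma^2J/n\asymp a_J$ for an admissible $J$. This is what we call the noise-dominated regime. The exponents and the transition at $s=1/2$ are familiar from lattice denoising (Sadhanala et al., 2016; 2017; 2021). The new statement is that unpenalized GD with a line search attains them under random design.

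**Higher orders.** Let $s>1/2$ and $\Sigma=I_p/p$. Take $V=V_0p^{1-s}$, the scaling of a sampled smooth function, with $\sigma,V_0>0$ fixed. Then $a_J=V_0^2J^{-2s}$. For $Cn^{1/(2s+1)}\le p\le e^{cn/\omega^4}$, the rate is

$$n^{-2s/(2s+1)},$$

with no logarithm. In three dimensions this is $n^{-4/7}$ for $k=1$ and $n^{-2/3}$ for $k=2$. The bound (5) is at least of order $n^{-1/2}$ here.

**First differences in three dimensions.** Appendix B.2 of Anonymous (2027) takes $k=0$, $d=3$, $n=q^2$, $V\asymp q^2$, $\Sigma=I_p/p$, and $\alpha=q^{-10}$. For fixed $\sigma>0$, it obtains risk $O(q^{-1/2}(\log q)^{3/2})$ within $O(q^6)$ iterations. Choosing $J\asymp q^{3/2}\sqrt{\log q}$ gives the minimax risk $q^{-1/2}\sqrt{\log q}$.

The spectral formulas in that appendix give $\|\Sigma^{1/2}D^\dagger\|_{\rm op}^2=O(1/q)$ and $\|\Sigma^{1/2}D^\dagger\|_F^2=O(1)$. Hence $\beta\le\gamma=O(1/q)$ with high probability, by (F1) in Appendix A. The budget (8) is then $O(q^{7/2}\sqrt{\log q})$.

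### 4.3 Inconsistency without the safeguard

**Theorem 3 (Failure at every iterate).** *For each $\sigma\in[0,1]$ and all large $n$, there is a model with $d=1$, $k=0$, $p\le2n^2$, centered Gaussian predictors with $\Sigma\succ0$, and independent $N(0,\sigma^2)$ noise, such that*

$$\mathbb Ey_1^2\le C,\qquad \ell\le Cn^{1/5},\qquad 1\le V=\|Db^\star\|_1\le Cn^{1/5},$$

*and the following holds with probability tending to one. For every $\alpha\in(0,n^{-3}]$, the practical rule without test (4) gives*

$$\mathcal R(b(w_t))\ge\tfrac12\qquad\text{for all }t\ge0.$$

At $\alpha=n^{-3}$, the bound (5) for this model is $O(n^{-1/10}(\log n)^{3/2})$, and Theorem 1 gives $O(n^{-1/10}(\log n)^{1/2})$. Without (4), no stopping rule is consistent.

The construction uses $O(\log n)$ coordinates that are fitted one after another. They make the gradients of two important coordinates alternate in sign. Since $(1+\xi)(1-\xi)<1$, both factors of those coordinates decay exponentially. Irrelevant coordinates absorb the residual before the pair can recover.

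## 5 Discussion

Armijo descent alone does not preserve the statistical accuracy of factorized GD. A bound on the gain does, and a line search can enforce it.

Our constants are large because they depend on $1/c_A$. The counterexample is asymptotic and has an ill-conditioned covariance, so it does not decide whether the safeguard is needed for isotropic predictors. At $s=1/2$, which includes two-dimensional total variation, our upper and lower rates differ by the square root of a logarithm. We claim no optimality outside the noise-dominated regime, and we report no new experiments.

## A SUPPLEMENTARY THEORETICAL RESULTS

For a symmetric subset $\mathcal T$ of the unit ball, write $\mathsf w(\mathcal T)=\mathbb E\sup_{\tau\in\mathcal T}\langle G,\tau\rangle$. We use three published results.

- **(F1) Matrix deviation** (Liaw et al., 2017). Under Assumption 2, with probability at least $1-2e^{-t^2}$,
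$$\sup_{\tau\in\mathcal T}\big|\|X\Sigma^{-1/2}\tau\|_2-\sqrt n\|\tau\|_2\big|\le C\omega^2\{\mathsf w(\mathcal T)+t\}.$$
- **(F2) Talagrand's comparison** (Vershynin, 2018, Section 8.6). Under Assumption 1, conditionally on $X$, with probability at least $1-2e^{-t^2}$,
$$\sup_{\tau\in\mathcal T}|\langle\varepsilon,\tau\rangle|\le C\sigma\{\mathsf w(\mathcal T)+t\}.$$
- **(F3) Gaussian correlation** (Royen, 2014). The standard Gaussian measure of a finite intersection of closed symmetric convex sets is at least the product of their measures.

Gaussian concentration, symmetrization, contraction, and the Sudakov–Fernique and Dudley inequalities are used in their textbook forms (Vershynin, 2018).

### A.1 Gaussian width from a local scale

Splitting off a subspace is a standard device for lasso and trend-filtering bounds (Dalalyan et al., 2017; Sadhanala et al., 2017). To avoid a union bound over blocks, we combine it with a small-ball argument in the spirit of Kuelbs & Li (1993).

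**Lemma A.1.** *In a Euclidean space, let $U$ be a subspace of dimension at most $J$. Let $c_1,\dots,c_m$ be split into at most $J$ blocks $I$, each with $\mathbb E\max_{j\in I}|\langle G,c_j\rangle|\le\lambda$. Then*

$$\mathcal T=\Big\{\tau=u+\sum_jz_jc_j:\ u\in U,\ \|z\|_1\le\rho,\ \|\tau\|_2\le1\Big\}$$

*satisfies $\mathsf w(\mathcal T)\le4\sqrt J+2\rho\lambda$.*

*Proof.* Projecting the $c_j$ onto $U^\perp$ leaves $\mathcal T$ unchanged, and it preserves the hypothesis by Jensen's inequality. We may thus assume $c_j\perp U$, so that $\|u\|_2\le1$. Let

$$\mathcal K=\{x:\|P_Ux\|_2\le2\sqrt J,\ \max_j|\langle x,c_j\rangle|\le2\lambda\},$$

where $P_U$ is the projection onto $U$. Markov's inequality and (F3) give $\mathbb P(G\in\mathcal K)\ge2^{-J-1}$.

Put $\mu=\mathbb E\operatorname{dist}(G,\mathcal K)$. Gaussian concentration gives $\mathbb P(G\in\mathcal K)\le e^{-\mu^2/2}$, so $\mu\le2\sqrt J$. Finally, $\langle G,\tau\rangle\le\operatorname{dist}(G,\mathcal K)+2\sqrt J+2\rho\lambda$ for every $\tau\in\mathcal T$. □

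### A.2 Proof of Corollary 2(a): local scales on a grid

Constants in A.2 and A.3 depend on $k$ and $d$. Write $\nu=k+1$, and let $\partial$ be the one-dimensional forward difference. Since $V\le W\le15V$ and a local scale can always be enlarged, it suffices to find one with $V^2\ell(J)^2/J\le Ca_J$.

**Step 1: a one-dimensional inequality.** Let $f$ be a sequence on an interval of at least $K$ points, with $\|f\|_2+K^\nu\|\partial^\nu f\|_2\le1$. We claim that

$$|f(x)|\le CK^{-1/2},\qquad |f(x)-f(x')|\le C|x-x'|^{1/2}/K.\tag{10}$$

This is immediate if $K\le\nu$. The second bound follows from the first if $|x-x'|\ge K$. We may therefore restrict $f$ to $K>\nu$ consecutive points containing $x$ and $x'$.

Let $f_0$ be the polynomial of degree below $\nu$ that agrees with $f$ at the first $\nu$ points. Repeated summation gives $\|\partial(f-f_0)\|_2\le1/K$ and $\|f-f_0\|_2\le1$. So $f-f_0$ satisfies (10) by Cauchy–Schwarz, and $\|f_0\|_2\le2$.

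Measure $x$ from the left endpoint. The normalized Gram matrices of the monomials $(x/K)^i$, $i<\nu$, are positive definite and converge to the Hilbert matrix as $K\to\infty$. Hence the coefficients of $f_0$ in this basis are $O(K^{-1/2})$, and $f_0$ also satisfies (10).

**Step 2: spectral sums.** Let $(\mu_a,\phi_a)$ be orthonormal eigenpairs of $(\partial^\nu)^\top\partial^\nu$ on $\mathbb R^q$. Put $\psi_a=\partial^\nu\phi_a/\sqrt{\mu_a}$, with $\psi_a=0$ if $\mu_a=0$. Since $p\ge C$, we may assume $q\ge2\nu$.

Fix $K\le q/2$ and consider the indices with $\mu_a\le d4^\nu K^{-2\nu}$. A unit vector $f$ in the span of these $\phi_a$ has $\|\partial^\nu f\|_2\le CK^{-\nu}$. The same holds in the span of these $\psi_a$, because the entries of $\partial^\nu f$ occur, up to sign, among those of $(\partial^\nu)^\top f$. Taking suprema over $f$ in (10) gives, for $\chi\in\{\phi,\psi\}$ and sums over these indices,

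$$\sum_a\chi_a(x)^2\le\frac CK,\qquad \sum_a\{\chi_a(x)-\chi_a(x')\}^2\le\frac{C|x-x'|}{K^2}.\tag{11}$$

**Step 3: the subspace and the blocks.** The eigenvectors of $D^\top D$ are tensor products of the $\phi_a$, with eigenvalues $\mu_{\mathbf a}=\sum_i\mu_{a_i}$. For a power of two $K_0\le q/2$, let $U$ be spanned by those with $\mu_{\mathbf a}\le K_0^{-2\nu}$. Summing (11) over $x$ shows that $\dim U\le C(q/K_0)^d$.

For each axis, divide the differences along that axis into boxes of side at most $K_0$. This gives at most $C(q/K_0)^d$ blocks. For $C\le J\le p$, we can choose $K_0\asymp(p/J)^{1/d}$ so that both counts are at most $J$.

Set $c_j=(I-P_U)D^\dagger e_j$ and $F_j=\langle G,c_j\rangle$. Since $\Sigma\preceq I_p/p$, Sudakov–Fernique bounds the left side of (6) by $p^{-1/2}\,\mathbb E\max_{j\in I}|F_j|$.

**Step 4: frequency bands.** On the differences along axis $i$,

$$F=\sum_{\mu_{\mathbf a}>K_0^{-2\nu}}G_{\mathbf a}\frac{\sqrt{\mu_{a_i}}}{\mu_{\mathbf a}}\ \psi_{a_i}\otimes\bigotimes_{l\ne i}\phi_{a_l},$$

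where the $G_{\mathbf a}$ are independent standard normals. For $K=1,2,4,\dots,K_0$, let $F^K$ collect the terms with $K^{-2\nu}<\mu_{\mathbf a}\le(K/2)^{-2\nu}$. For $K=1$, extend the upper limit to $d4^\nu\ge\|D\|_{\rm op}^2$. The coefficients in $F^K$ are at most $K^\nu$, so (11) gives

$$\mathbb E(F^K_x)^2\le CK^{2\nu-d},\qquad \mathbb E(F^K_x-F^K_{x'})^2\le CK^{2\nu-d}\|x-x'\|_\infty/K.$$

For $0<t\le1$, a block is thus covered by $\{CK_0/(Kt^2)\}^d$ balls of radius $tK^{\nu-d/2}$ in the metric of $F^K$. Dudley's inequality yields

$$\mathbb E\max_I|F^K|\le CK^{\nu-d/2}\sqrt{\log(eK_0/K)}.$$

The sum over $K$ is at most $CK_0^{\nu-d/2}$ if $s>1/2$, and at most $C\sqrt{\log(eK_0)}$ if $s<1/2$. If $s=1/2$, independence of the bands gives $\mathbb EF_j^2\le C\log(eK_0)$, and the Gaussian maximal inequality gives $\mathbb E\max_I|F|\le C\log(eK_0)$. These are the three cases of $a_J$. □

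### A.3 Proof of Corollary 2(b): lower bounds

We use the usual bump and spike packings (cf. Sadhanala et al., 2016; 2017). It suffices to find $e^{cJ}$ images with $\|Db\|_1\le V$ and pairwise $\|b-b'\|_2^2/p\asymp a_J$. Shrink them toward zero until these distances are of order $c'\min(a_J,\sigma^2J/n)$. The pairwise Kullback–Leibler divergences $n\|b-b'\|_2^2/(2p\sigma^2)$ are then at most $Cc'J$, and Fano's inequality gives the claim for small $c'$.

For $s>1/2$, take $J$ disjoint cubes of side $K\asymp(p/J)^{1/d}$. Fix a smooth $\varphi$ that is supported in $(0,1)$ and equals one on $[1/4,3/4]$. On each cube place the bump $h(x)=\prod_i\varphi(x_i/K)$, in local coordinates. It has $\|Dh\|_1\le CK^{d-\nu}$ and $\|h\|_2^2\asymp K^d$. Give the bumps amplitude $cVK^\nu/p$, and switch them on according to a Varshamov–Gilbert code. The normalized squared distances are of order $V^2K^{2\nu}/p^2\asymp a_J$.

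For $s<1/2$, put $j=\lceil J/\log(ep/J)\rceil$. There are at least $\exp\{cj\log(ep/j)\}\ge e^{cJ}$ binary vectors of weight $j$ with pairwise Hamming distances at least $j/2$ (Massart, 2007, Lemma 4.10). Since $\|Db\|_1\le d2^\nu\|b\|_1$, we may multiply them by $cV/j$. The normalized squared distances are of order $V^2/(pj)\asymp a_J$. This packing also applies at $s=1/2$, with $\log$ in place of $\log^2$. □

## B PROOFS OF THE MAIN RESULTS

### B.1 Elementary properties of a step

Write $\mathcal L_t=\mathcal L(w_t)$ and $\|z\|_H^2=z^\top Hz$. Define the factor mass and the accumulated gradient by

$$M_t=\sum_j(u_{t,j}^2+v_{t,j}^2),\qquad \pi_T=2\sum_{t<T}\xi_t=-4\sum_{t<T}\eta_tg_t.$$

Squaring (2) and using (3) gives

$$\begin{aligned}M_{t+1}&=M_t-4\eta_t\langle g_t,w_t\rangle+4\eta_t^2\sum_j(u_{t,j}^2+v_{t,j}^2)g_{t,j}^2\\&\le M_t-4\eta_t\langle g_t,w_t\rangle+\frac{\eta_t}{c_A}(\mathcal L_t-\mathcal L_{t+1}).\end{aligned}\tag{12}$$

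**Lemma B.1 (Acceptance).** *Let $a=u_t^2+v_t^2$ and $\Lambda_t=\|\operatorname{diag}(a)^{1/2}H\operatorname{diag}(a)^{1/2}\|_{\rm op}$. Then $\Lambda_t\le\beta M_t$. A trial step $\eta$ satisfies (3) if $\|\xi_t\|_\infty\le3/5$ and $\eta\Lambda_t\le1/6$.*

*Proof.* The first claim bounds the operator norm by the trace. For the second, $w_{t+1}-w_t=2a\xi_t+w_t\xi_t^2$ and $|w_t|\le a$. Each coordinate of this increment is therefore $a_j\xi_{t,j}$ times a number in $[1.4,2.6]$. With $\Omega=\sum_ja_jg_{t,j}^2$, expanding the quadratic loss gives

$$\mathcal L_{t+1}-\mathcal L_t\le-2.8\,\eta\Omega+13.52\,\eta^2\Lambda_t\Omega\le-\eta\Omega/2.\qquad\square$$

### B.2 Proof of Theorem 1

Put $z_t=w_t-w^\star$, $\zeta=A^\top\varepsilon/\sqrt n$, and $K=L_\alpha W=W_\alpha+4BV$. From $\tilde y=Aw^\star+\Pi\varepsilon/\sqrt n$ and $Pw^\star=0$,

$$g_t=Hz_t-\zeta,\qquad \mathcal L_t-\mathcal L(w^\star)=\tfrac12\|z_t\|_H^2-\langle\zeta,z_t\rangle.\tag{13}$$

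**Step 1: one event for all trajectories.** Let $\rho=\sqrt J/\ell(J)$. Any $h=Qa+D^\dagger z$ lies in $U+\sum_jz_jc_j$. By Lemma A.1, the vectors $\Sigma^{1/2}h$ of norm at most one with $\|z\|_1\le\rho$ form a set of width at most $6\sqrt J$. Apply (F1) to this set. When $\|z\|_1\le\rho\|\Sigma^{1/2}h\|_2$, we can normalize $h$ into it. So with probability at least $1-\delta/3$,

$$\|\Sigma^{1/2}h\|_2\le\max\{2\|Xh\|_2/\sqrt n,\ \|z\|_1/\rho\}\qquad\text{for all }a,z.\tag{14}$$

Taking $z=0$ shows that $XQ$ has rank $r$.

Next apply (F1) to the normalized nonzero vectors $\pm\Sigma^{1/2}(c_j\pm c_{j'})$, which have width at most $C\sqrt{\log(2m)}$. With probability at least $1-\delta/3$,

$$\|X(c_j\pm c_{j'})\|_2/\sqrt n\le2\|\Sigma^{1/2}(c_j\pm c_{j'})\|_2\qquad\text{for all }j,j'.$$

By Sudakov–Fernique, the subspace $XU$ and the vectors $Xc_j/\sqrt n$ then satisfy Lemma A.1 with $\lambda=2\ell(J)$. Put $\bar\sigma=C\sigma\sqrt{\{J+\log(1/\delta)\}/n}$. By (F2) and homogeneity, with conditional probability at least $1-\delta/3$,

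$$|\langle\varepsilon,Xh\rangle|/n\le\bar\sigma\max\{\|Xh\|_2/\sqrt n,\ \|z\|_1/\rho\}\qquad\text{for all }a,z.\tag{15}$$

We work on these three events from now on. Let $R=CR_J$, with $C$ large enough that $R\ge\bar\sigma^2+W^2/\rho^2$.

For each $z$ there is an $a$ with $Xh/\sqrt n=Az$. Hence (15) gives $|\langle\zeta,z\rangle|\le\bar\sigma\|z\|_H+\bar\sigma\|z\|_1/\rho$, and so

$$|\langle\zeta,z\rangle|\le\tfrac14\|z\|_H^2+R(1+\|z\|_1/W)\qquad\text{for all }z.\tag{16}$$

Taking $z=0$ in (15) gives $\|(I-\Pi)\varepsilon\|_2/\sqrt n\le\bar\sigma$. By (1), $X\{b(w_t)-b^\star\}/\sqrt n$ is the orthogonal sum of $Az_t$ and $(I-\Pi)\varepsilon/\sqrt n$. Also $b(w_t)-b^\star\in\ker D+D^\dagger z_t$. Therefore (14) implies

$$\mathcal R(b(w_t))\le4\|z_t\|_H^2+4R+R\|z_t\|_1^2/W^2.\tag{17}$$

**Step 2: descent controls later errors.** Set $S_\star=c_0K/R$, with $c_0$ chosen in Step 5. Consider any steps $\eta_t\le\bar\eta$ satisfying (3), and any $T$ with $\Delta_T\le2B$ and $S_T\le4S_\star$. Define

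$$\bar M=\max_{t\le T}M_t,\qquad E=R(2+\bar M/W),\qquad I_\tau=\sum_{t<\tau}\eta_t\|z_t\|_H^2.$$

For $t\le T$ we have $\|z_t\|_1\le\bar M+V$, so (16) gives $|\langle\zeta,z_t\rangle|\le\frac14\|z_t\|_H^2+E$. By (13),

$$\tfrac14\|z_t\|_H^2-E\le\mathcal L_t-\mathcal L(w^\star)\le\tfrac34\|z_t\|_H^2+E,\qquad \langle g_t,z_t\rangle\ge\tfrac34\|z_t\|_H^2-E.\tag{18}$$

The loss is nonincreasing, so

$$\|z_\tau\|_H^2\le3\|z_t\|_H^2+8E\qquad(t\le\tau\le T).\tag{19}$$

**Step 3: the gain ties the accumulated gradient to the mass.** Fix $\tau\le T$. From $\log(1+x)\le x$,

$$\log(u_\tau^2/\alpha^2)\le\pi_\tau,\qquad \log(v_\tau^2/\alpha^2)\le-\pi_\tau.\tag{20}$$

The two left sides sum to at least $-2\Delta_\tau\ge-4B$. Thus $\pi_\tau\le4B+\log(u_\tau^2/\alpha^2)$ and $-\pi_\tau\le4B+\log(v_\tau^2/\alpha^2)$. It follows that $\|\pi_\tau\|_\infty\le4B+\log(M_\tau/\alpha^2)$. Using $\log x\le x/2$ at $x=M_\tau/V$ gives

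$$\langle\pi_\tau,w^\star\rangle\le K-2V-2m\alpha^2+M_\tau/2.\tag{21}$$

Now multiply the inequalities in (20) by $u_\tau^2$ and $v_\tau^2$, and sum over coordinates. For $x>0$ we have $x\log(x/\alpha^2)\ge L_\alpha x-\alpha^2e^{L_\alpha-1}$. Hence $\langle\pi_\tau,w_\tau\rangle\ge L_\alpha M_\tau-\max\{V,2m\alpha^2\}$. With (21),

$$\langle\pi_\tau,z_\tau\rangle\ge\tfrac12L_\alpha M_\tau-K.\tag{22}$$

A related entropy comparison bounds the $\ell_1$ norm of the gradient-flow limit in Chou et al. (2023). Here the factor $L_\alpha$ will cancel the logarithm in $W_\alpha$.

**Step 4: the accumulated error.** By convexity and (18), $\mathcal L_0-\mathcal L_\tau\le V\|g_0\|_\infty+E$. Each step before $\tau$ is at most $\min\{\bar\eta,S_\tau\}$, and each loss decrement is nonnegative. So

$$\sum_{t<\tau}\eta_t(\mathcal L_t-\mathcal L_{t+1})\le V/20+S_\tau E.$$

Summing (12) therefore gives

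$$M_\tau+4\sum_{t<\tau}\eta_t\langle g_t,z_t\rangle\le2m\alpha^2+\langle\pi_\tau,w^\star\rangle+(V/20+S_\tau E)/c_A.$$

By (18), (21), and $V\le K$,

$$I_\tau\le C(K+S_TE).\tag{23}$$

**Step 5: closing the mass bound.** By (13), Cauchy–Schwarz, and (19),

$$\langle\pi_\tau,z_\tau\rangle\le4\sum_{t<\tau}\eta_t\Big(\tfrac12\|z_t\|_H^2+\tfrac34\|z_\tau\|_H^2+E\Big)\le11I_\tau+28S_TE.$$

Combine this with (22) and (23), and maximize over $\tau$. For an absolute $C_1$ that does not depend on $c_0$,

$$L_\alpha\bar M\le C_1(K+S_TE)\le C_1(1+8c_0)L_\alpha W+4c_0C_1L_\alpha\bar M.$$

Choose $c_0=1/(8C_1)$ and absorb the last term. We obtain

$$\bar M\le CW,\qquad E\le CR,\qquad I_T\le CK.\tag{24}$$

Averaging (19) with weights $\eta_t$ gives $\|z_T\|_H^2\le3I_T/S_T+8E$. This is at most $CR$ when $S_T\ge S_\star$. Also $\|z_T\|_1\le CW$, so (17) proves (a).

For (b), (13) and (16) give

$$\tfrac34\|z_0\|_H^2-2R\le\langle g_0,z_0\rangle\le\frac V{20\bar\eta}\le\frac K{20S_\star}=\frac R{20c_0},$$

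and (17) applies again.

**Step 6: the line search makes progress.** Let $T=T_{\max}$ and $\theta=\frac12\min\{1,\sqrt{B/T}\}$. A step with $\|\xi_t\|_\infty\le\theta$ increases $\Delta_t$ by at most $2\theta^2\le B/T$, so it passes (4). By Lemma B.1, every trial with $1/\eta\ge6\beta M_t+2\|g_t\|_\infty/\theta$ is accepted. Thus each line search terminates, and $\Delta_T\le2B$.

At iteration $t$, either the first trial is accepted or $2\eta_t$ is rejected. In both cases,

$$\frac1{\eta_t}\le\frac1{1.02\,\eta_{t-1}}+\frac1{\bar\eta}+12\beta M_t+\frac{4\|g_t\|_\infty}\theta,\tag{25}$$

where the first term is absent at $t=0$.

Suppose that $S_T<2S_\star$, so that (24) holds. Put $Y=\sum_{t<T}1/\eta_t$ and $\mathcal G=\sum_{t<T}\eta_t\|g_t\|_\infty^2$. Sum (25) and use $\sum_t\|g_t\|_\infty\le\sqrt{\mathcal GY}$. Solving for $Y$ gives

$$Y\le C\{T(1/\bar\eta+\beta W)+\mathcal G/\theta^2\}.$$

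Let $\kappa=1+\beta W^2/R$. Applying (16) to multiples of $e_j$ and optimizing gives $\|\zeta\|_\infty\le\sqrt{\beta R}+R/W$. By (13) and (24),

$$1/\bar\eta+\beta W\le20(\beta V+\|\zeta\|_\infty)+\beta W\le C\kappa R/W,$$

$$\mathcal G\le2\beta I_T+2S_T\|\zeta\|_\infty^2\le CL_\alpha\kappa R/W.$$

Since $\theta^{-2}\le4(1+T/B)$, Cauchy–Schwarz gives

$$T^2\le S_TY\le CL_\alpha\kappa\,(T+L_\alpha+L_\alpha T/B).$$

This contradicts (8) when its constant is large enough. Hence $S_T\ge2S_\star$.

If $\bar\eta>S_\star$, part (b) supplies a good candidate. Otherwise some $i\ge0$ has $S_\star\le2^i\bar\eta<2S_\star$. The first iterate to reach this level is saved and has cumulative step at most $3S_\star$. Part (a) applies to it, which proves (c). □

### B.3 Proof of Theorem 3

Notation introduced here is local. All estimates are for large $n$ and are uniform in $\alpha\le n^{-3}$. Put $L=\log(1/\alpha^2)\ge6\log n$.

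**Step 1: the model.** Let $\Gamma=n^{-1/5}$ and $\theta=1.01$. Let $N$ be the smallest integer with $\theta^{N-1}\ge n^{2/5}$. For $1\le j\le N$, set

$$\lambda_j=10\big(1.1^{\theta^{1-j}}-1\big)\in[0.95\,\theta^{1-j},\ \theta^{1-j}].$$

Put $\chi_0=\chi_N=0$ and $\chi_j=(-1)^j/2$ for $0<j<N$. From independent standard normals $F_j,E_\pm,Z_i$, form a vector $\phi$ of $m=N+2+n^2$ features:

| Coordinates | Feature | Entry of $w^\star$ |
|---|---|---|
| timers, $j\le N$ | $\sqrt{\lambda_j}\,F_j$ | $1$ |
| signal pair, $\pm$ | $\Gamma E_\pm\pm10\sum_j(\chi_{j-1}-\chi_j)\lambda_j^{-1/2}F_j$ | $1/\Gamma$ |
| decoys, $i\le n^2$ | $Z_i/10$ | $0$ |

Take $p=m+1$, $b^\star=D^\dagger w^\star$, and predictor $x=D^\top\phi+Qx_0$, where $x_0$ is another independent standard normal. Here $D$ has full row rank, so $P=0$, $Db^\star=w^\star$, and $(D^\dagger)^\top x=\phi$. The features are linearly independent, so $\Sigma\succ0$.

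The regression function is $\sum_j\sqrt{\lambda_j}F_j+E_++E_-$, whose variance is at most $103$. The scale $\ell$ is the largest standard deviation of a feature, which is $O(n^{1/5})$. Also $V=N+2n^{1/5}$.

The coefficient of $E_\pm$ in $x^\top\{b(w)-b^\star\}$ is $\Gamma w_\pm-1$, and $w_\pm\le u_\pm^2$. It therefore suffices to prove

$$\min\{u_{t,+}^2,u_{t,-}^2\}\le\alpha\qquad\text{for all }t.\tag{26}$$

**Step 2: a good sample.** Apply $\Pi/\sqrt n$ to the sample vectors of $F_j,E_\pm,Z_i$ and of the standardized noise, and mark the results with hats. Given the values of $x_0$, these are independent $N(0,I/n)$ vectors in the $(n-1)$-dimensional range of $\Pi$.

With probability tending to one, their inner products are all within $\delta_n=C\sqrt{\log n/n}$ of those of an orthonormal system, and every $\vartheta\in\operatorname{range}\Pi$ satisfies

$$\frac1{n^2}\sum_i|\langle\hat Z_i,\vartheta\rangle|\ge\frac{\|\vartheta\|_2}{2\sqrt n},\qquad \frac1{n^2}\sum_i\langle\hat Z_i,\vartheta\rangle^2\le\frac{2\|\vartheta\|_2^2}n.\tag{27}$$

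The claim about inner products follows from Bernstein's inequality and a union bound. For the first part of (27), symmetrization and contraction bound the expected uniform deviation of $n^{-2}\sum_i|\langle\sqrt n\hat Z_i,\vartheta\rangle|$ from $\sqrt{2/\pi}$, over unit $\vartheta$, by $4/\sqrt n$. The second part is the usual bound on the norm of a Gaussian matrix. Fix such a sample.

**Step 3: gradients while only timers are active.** Call a state *quiet* if $\alpha^2\le u_j^2\le2$ for each timer and all squared factors of the other coordinates are at most $\alpha$. The initial state is quiet.

In a quiet state, timers have $v_j^2\le\alpha^2$, because $u_jv_j\le\alpha^2$. The other coordinates contribute $O(n^2\alpha)$ to the norm of $Aw$. Hence

$$\tilde y-Aw=\sum_j\sqrt{\lambda_j}(1-u_j^2)\hat F_j+\hat E_++\hat E_-+\sigma\hat\varepsilon+O(1/n).$$

The displayed coefficients have bounded $\ell_1$ norm, and $\delta_n\sum_j\lambda_j^{-1/2}=O(\Gamma)$. Taking inner products with the columns of $A$ gives

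$$-g_j=\lambda_j\{1-u_j^2+O(\Gamma)\},\qquad -g_\pm=\pm10\sum_j(\chi_{j-1}-\chi_j)(1-u_j^2)+O(\Gamma),$$

while decoy gradients are $O(\delta_n)$. Since $\lambda_1=1$ and $\chi_0=\chi_N$, we get $\|g_0\|_\infty=1+O(\Gamma)$. A step of size $\bar\eta$ from a quiet state therefore has

$$\xi_j=\frac{\lambda_j}{10}\{1-u_j^2+O(\Gamma)\},\qquad \xi_\pm=\pm\sum_j(\chi_{j-1}-\chi_j)(1-u_j^2)+O(\Gamma),\tag{28}$$

and $\xi_i=O(\delta_n)$ for decoys.

In a quiet state we also have $\Lambda_t\le(2+\alpha^2)(1+N\delta_n)+O(n^2\alpha)\le3$. As $\bar\eta\le0.051$, Lemma B.1 shows that the cap is accepted provided $|\xi_\pm|\le3/5$.

Steps 4 and 5 concern any initial stretch of updates that use the cap and start from quiet states. Step 5 then extends this stretch by induction.

**Step 4: timers switch at geometric times.** Fix $j$. Put $\mu=\lambda_j/10$, $\iota=10^{-6}$, and

$$\tau_j=\frac L{2\log(1+\mu)}=\theta^{j-1}\tau_1,\qquad \tau_1=\frac L{2\log1.1}\in[5L,6L].$$

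By (28), $y_t=u_{t,j}^2$ evolves by $y\mapsto y\{1+\mu(1-y+e_t)\}^2$, with $|e_t|\le\epsilon=C\Gamma$. This map is increasing in $e_t$ and in $y\in[0,2]$, and it fixes $1+e_t$. So $\underline y_t\le y_t\le1+\epsilon$, where $\underline y_t$ is the orbit with $e_t\equiv-\epsilon$. That orbit increases from $\alpha^2$ toward $1-\epsilon$.

Each step multiplies $y_t$ by at most $(1+\mu)^{2(1+\epsilon)}$. Thus $y_t\le e^{-\iota L/2}$ for $t\le(1-\iota)\tau_j$.

While $\underline y_t\le\iota/4$, each step multiplies it by at least $(1+\mu)^{2(1-\iota/3)}$. It therefore exceeds $\iota/4$ by time $(1+\iota/2)\tau_j$. After that, the gap $1-\epsilon-\underline y_t$ is multiplied by at most $1-\mu\iota/2$ per step. Since $\mu\tau_j\ge L/2$, the gap is at most $e^{-\iota^2L/8}$ for $t\ge(1+\iota)\tau_j$.

In summary, for some absolute $c>0$,

$$\alpha^2\le u_{t,j}^2\le1+\epsilon,\qquad \big|u_{t,j}^2-\mathbf 1\{t\ge\tau_j\}\big|\le n^{-c}\ \text{ if }|t-\tau_j|\ge\iota\tau_j.\tag{29}$$

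**Step 5: the signal pair decays.** Let $T^\ast=\lfloor\tau_N\rfloor\asymp Ln^{2/5}$. Put $\chi(t)=\chi_j$ on $[\tau_j,\tau_{j+1})$, with $\tau_0=0$. The transition windows $|t-\tau_j|<\iota\tau_j$ are disjoint, and $N=O(\log n)$.

For $t<T^\ast$, (28) and (29) give $\xi_{t,\pm}=\pm\chi(t)+o(1)$ outside the windows. Inside window $j$, $\pm\xi_{t,\pm}$ is within $o(1)$ of a convex combination of $\chi_{j-1}$ and $\chi_j$. In all cases $|\xi_{t,\pm}|\le3/5$.

Let $T\le T^\ast$. By a geometric sum, at most $400\iota T$ of the times $t<T$ lie in windows. The nonzero values of $\chi$ alternate on intervals of increasing length. So for $T\in(\tau_j,\tau_{j+1}]$ with $j\ge1$,

$$\Big|\sum_{t<T}\chi(t)\Big|\le\frac{\tau_{j+1}-\tau_j}2+\frac j2\le0.005\,T+\frac{51\,T}{\tau_1}.$$

The sum is zero for $T\le\tau_1$. Consequently,

$$\Big|\sum_{t<T}\xi_{t,\pm}\Big|\le0.006\,T,\qquad \sum_{t<T}\xi_{t,\pm}^2\ge\tfrac15(T-\tau_1)_+-0.001\,T.\tag{30}$$

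For $|x|<1$ we have $\log(1+x)\le x-x^2/4$. Each of the four factors $f$ of the signal pair therefore satisfies

$$\log(f_T^2/\alpha^2)\le0.013\,T-0.1(T-\tau_1)_+\le0.013\,\tau_1\le L/2.$$

For a decoy factor, the same logarithm is at most $C\delta_nT^\ast\le L/2$. All these squared factors are thus at most $\alpha$, and by (29) the state at time $T$ is quiet.

If $T<T^\ast$, then (28) and (29) at time $T$ give $|\xi_{T,\pm}|\le3/5$ for the next trial, so the cap is accepted again. By induction, all states through $T^\ast$ are quiet. This proves (26) for $t\le T^\ast$, and (30) gives

$$\sum_{t<T^\ast}\xi_{t,+}^2\ge cLn^{2/5}.\tag{31}$$

**Step 6: decoys bound the accumulated residual.** This step holds for every $T$ and uses only (3) and the cap. Let $r_t=\tilde y-Aw_t$ and $\vartheta_T=4\sum_{t<T}\eta_tr_t$, so that $\pi_T=A^\top\vartheta_T$. Descent gives $\|r_t\|_2\le\|\tilde y\|_2\le11$. Since $-\langle g_t,w_t\rangle=\langle r_t,\tilde y\rangle-\|r_t\|_2^2$, summing (12) yields

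$$M_T+4\sum_{t<T}\eta_t\|r_t\|_2^2\le M_0+\langle\tilde y,\vartheta_T\rangle+\frac{\bar\eta\mathcal L_0}{c_A}\le C(1+\|\vartheta_T\|_2).\tag{32}$$

For a decoy, $|\xi_{t,i}|=\eta_t|\langle\hat Z_i,r_t\rangle|/5\le1/2$. Applying $\log(1+x)\ge x-x^2$ to both of its factors gives

$$\tfrac1{10}|\langle\hat Z_i,\vartheta_T\rangle|=|\pi_{T,i}|\le L+\log M_T+2\sum_{t<T}\xi_{t,i}^2.$$

Average over $i$, and use (27) and (32):

$$\frac{\|\vartheta_T\|_2}{20\sqrt n}\le L+\log\{C(1+\|\vartheta_T\|_2)\}+\frac{C(1+\|\vartheta_T\|_2)}n.$$

Since $\log x\le\log(40\sqrt n)+x/(40\sqrt n)$ and $L\ge\log n$, the terms in $\|\vartheta_T\|_2$ on the right can be absorbed. Hence $\|\vartheta_T\|_2\le CL\sqrt n$ for every $T$.

**Step 7: the pair never recovers.** The two signal columns of $A$ sum to $\Gamma(\hat E_++\hat E_-)$. For $T\ge T^\ast$, the bound $\log(1+x)\le x-x^2/4$, Step 6, and (31) give

$$\log\frac{u_{T,+}^2u_{T,-}^2}{\alpha^4}\le\Gamma\langle\hat E_++\hat E_-,\vartheta_T\rangle-\frac12\sum_{t<T^\ast}\xi_{t,+}^2\le CLn^{3/10}-cLn^{2/5}<0.$$

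So $\min\{u_{T,+}^2,u_{T,-}^2\}\le\alpha^2$, which completes (26). Every iterate therefore has risk at least $(1-\alpha)^2\ge1/2$. □
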